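\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\title{The Limit Distribution of the Uniform Operator Norm\\ of Random Matrices with Independent Entries\\ over Doubling Parameter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

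\begin{abstract}
Let $X(\beta)$, $\beta\in\Bbf$, be an $N\times T$ matrix, with $N$ and $T$ of the same order, whose entries are independent standardized processes with a common correlation function. We assume bounded moments of all orders and polynomial bracketing numbers. For any fixed parameter space that has finite doubling dimension in the correlation metric, we show that $\sup_{\beta}\|X(\beta)\|$, centered and scaled as a single norm, is asymptotically distributed as the maximum of $M$ independent Tracy--Widom variables. The effective number $M$ is the ratio $\Prb(\sup_\beta|g(\beta)|>\kappa)/\Prb(|g(\beta_0)|>\kappa)$, where $g$ is the \emph{scalar} Gaussian process with the same correlation and $\kappa$ is an explicit level. The correlation need not be smooth or stationary, and the entries may jump in $\beta$. We obtain explicit Gumbel limits, including one for quantile indicators, and a test for the maximal number of factors with functional data observed on a grid.
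\end{abstract}

\section{Introduction}

The operator norm of a single large random matrix is well understood. Let $X$ be an $N\times T$ matrix of independent standard normal variables, with $N$ and $T$ of the same order, and put
\begin{equation}\label{E:scale}
n=N+T,\qquad \mu=\sqrt N+\sqrt T,\qquad \sigma=\tfrac12\big(N^{-1/2}+T^{-1/2}\big)^{1/3},\qquad \xi(X)=\frac{\|X\|-\mu}{\sigma}.
\end{equation}
\citet{Geman} proved that $\|X\|/\mu\to1$. \citet{Johnstone} proved that the distribution function of $\xi(X)$ converges to the Tracy--Widom law $F_1$, and this limit does not depend on normality \citep{PillaiYin}. In factor analysis, the order of $\|X\|$ is enough for consistent estimation, while tests such as that of \citet{Onatski} need a limit distribution.

\citet{FM} considered entries $x_{it}(\beta)$ that are functions of a parameter $\beta\in\Bbf$. For moving averages of innovations with sub-Gaussian increments, they bounded $\E\sup_\beta\|X(\beta)\|$ by a multiple of $\sqrt{\max(N,T)}+\gamma_2(\Bbf)$, where $\gamma_2$ is Talagrand's functional. They used the bound to estimate the maximal number of factors with functional data. It gives no critical values, and it raises the question of what replaces Johnstone's theorem for
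\[
\xi^*=\sup_{\beta\in\Bbf}\xi(X(\beta)).
\]

We answer this question for independent entries and finite-dimensional parameter spaces. Suppose that the entries have mean zero, unit variance and a common correlation function $r$, and that they satisfy a moment condition and a bracketing condition. Let $g$ be a centered scalar Gaussian process with covariance $r$. Let $\cN(\varepsilon)$ be the number of balls of radius $\varepsilon$ needed to cover $\Bbf$ in the pseudometric $d=\sqrt{2-2|r|}$, and define, for any $\beta_0\in\Bbf$,
\begin{equation}\label{E:M}
\ell=1+\tfrac32\log\cN(\sigma),\qquad \kappa=\frac{\ell^{1/3}}{\sigma},\qquad
M=\frac{\Prb(\sup_{\beta}|g(\beta)|>\kappa)}{\Prb(|g(\beta_0)|>\kappa)}.
\end{equation}
Our main result states that if $(\Bbf,d)$ has bounded doubling dimension, and either $(\Bbf,r)$ is fixed or $\cN(\sigma)\to\infty$, then
\begin{equation}\label{E:main}
\sup_{x\in\R}\big|\Prb(\xi^*\le x)-F_1(x)^M\big|\to0 .
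\end{equation}
The matrix problem thus reduces to one tail probability of one scalar process. Within this class, every classical tail asymptotic for Gaussian suprema, such as those of \citet{Pickands} and \citet{Piterbarg}, yields a limit theorem for random matrices. The reduction also holds when no such asymptotic is available, as may happen on fractal parameter sets.

The closest earlier result that we know is due to \citet{BaoCip}. They study the numerical radius of a complex random matrix, which is the maximum of the top eigenvalue of a smooth stationary Hermitian family indexed by the circle. They identify the decorrelation scale $n^{-1/6}$ and the leading correction, of order $(\log n)^{2/3}$ in Tracy--Widom units, and they leave the fluctuations open. \citet{ChenPu} prove a Gumbel law for the maximum of the Airy$_1$ process over a long interval. Each of these papers concerns one stationary model with a one-dimensional parameter. In \eqref{E:main} we assume no smoothness, stationarity or regular variation of $r$, and no continuity of the entries.

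The proof separates short and long distances, as in the theory of \citet{Berman} and \citet{Pickands}. We show that near a high value the norm of a Gaussian matrix moves like $|g|$ near the level $\kappa$. Hence the two processes have the same clusters of exceedances, and we never have to compute the cluster sizes. Distant clusters decouple because their top singular vectors are almost orthogonal. A comparison theorem, which does not need the doubling condition, then removes normality.

Section \ref{S:theory} contains the limit theorem and its derivation. Section \ref{S:app} gives explicit limits and a test for the maximal number of factors, and Section \ref{S:concl} concludes. The appendix proves the random matrix estimates.

Throughout, $c$ and $C$ are positive constants that depend only on the constants in the assumptions and on parameters declared fixed. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$. Limits are taken as $n\to\infty$. Note that $\sigma\asymp n^{-1/6}$ and $\mu\asymp\sigma^{-3}$.

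\section{Limit distribution of the uniform operator norm}\label{S:theory}

\subsection{Gaussian matrices above the spectral edge}

In this subsection $X$ and $Z$ are independent $N\times T$ matrices of independent standard normal variables, and $N\asymp T$. Let $u,v$ be the top singular vectors of $X$, so that $u'Xv=\|X\|$. Put
\[
p(x)=\Prb(\xi(X)>x),\qquad X_\rho=\rho X+\epsilon Z,\qquad \epsilon=\sqrt{1-\rho^2},\qquad 0\le\rho\le1 .
\]
We use three known facts. First, $p(x)\to1-F_1(x)$ for fixed $x$ \citep{Johnstone}. Second, the formula of \citet{TW} gives
\begin{equation}\label{E:TWtail}
1-F_1(x)\sim\frac12\int_x^\infty\Ai(y)\,dy\sim\frac{\exp(-\frac23x^{3/2})}{4\sqrt\pi\,x^{3/4}}\qquad\text{as }x\to\infty .
\end{equation}
Third, Theorem 2 of \citet{LR} implies
\begin{equation}\label{E:LR}
\Prb(|\xi(X)|>x)\le C\exp(-cx^{3/2}),\qquad 1\le x\le\sqrt n .
\end{equation}

The next three lemmas are proved in Appendix \ref{A:gauss}. The first says that the Tracy--Widom approximation has a small relative error in the range we need.

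\begin{lem}\label{L:tail}
If $x\to\infty$ and $x\le\log n$, then $p(x)\sim1-F_1(x)$.
\end{lem}

The second describes how an exceedance responds to added noise. In part (a), the entire rest of the spectrum enters only through the number $\kappa$.

\begin{lem}\label{L:local}
Let $x\to\infty$, $x=o(\log n)$, and let $\kappa$ be any sequence with $\kappa\sim\sqrt x/\sigma$.
\begin{itemize}
\item[(a)] If $\kappa\epsilon=O(1)$, then conditionally on $\xi(X)>x$,
\[
\kappa\big(\|X_\rho\|-\|X\|\big)=\kappa\epsilon\,u'Zv-\tfrac12\kappa^2\epsilon^2+o_p(1).
\]
\item[(b)] For large $n$ and all $\rho\in[0,1]$,
\[
\Prb\big(\xi(X_\rho)>x\mid\xi(X)>x\big)\le\exp\big(-c\min\{\kappa^2(1-\rho),\,x^{3/2}\}\big).
\]
\end{itemize}
\end{lem}

For two matrices with top singular vectors $u,v$ and $\tilde u,\tilde v$, define their \emph{overlap} by $\Theta=|u'\tilde u|\,|v'\tilde v|$. It is unchanged if either matrix changes sign. The third lemma is a form of the noise sensitivity of the top eigenvector \citep{Chatterjee,BLZ}, with a very small exceptional probability.

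\begin{lem}\label{L:overlap}
If $C\le\tau\le(1-\rho)/(2\sigma^2)$, then $\Prb\big(\Theta(X,X_\rho)>\tau^{-5/4}\big)\le\exp(-\tau^{1/5})$.
\end{lem}

Overlaps control the effect of changing the correlation. Let $r_0,r_1$ be correlation functions on a finite set $\Bbf_0$. Under $\Prb_s$, let the entries of $X(\cdot)$ be independent centered Gaussian processes with covariance $(1-s)r_0+sr_1$.

\begin{lem}\label{L:compare}
For all $x\in\R$ and $h>0$,
\begin{multline*}
\Prb_0\Big(\max_{\Bbf_0}\xi(X(\beta))\le x\Big)-\Prb_1\Big(\max_{\Bbf_0}\xi(X(\beta))\le x+h\Big)\\
\le\frac{C\log(2|\Bbf_0|)}{h^2\sigma^2}\int_0^1\E_s\max_{\beta,\tb}\Big[|r_1-r_0|(\beta,\tb)\;\Theta(X(\beta),X(\tb))\Big]ds .
\end{multline*}
The same bound holds with $\Prb_0$ and $\Prb_1$ interchanged.
\end{lem}

\begin{proof}
We use the smooth maximum as in \citet{CCK}. Let $\theta=2h^{-1}\log(2|\Bbf_0|)$. Take a smooth $\chi$ that decreases from $1$ to $0$ on $[x+h/2,x+h]$, with $|\chi^{(j)}|\le Ch^{-j}$ for $j=1,2$. The function $F(y)=\chi(\theta^{-1}\log\sum_\beta e^{\theta y_\beta})$ lies between the indicators of $\max y_\beta\le x$ and $\max y_\beta\le x+h$. It satisfies $\sum_{\beta,\tb}|\partial_\beta\partial_{\tb}F|\le C(h^{-2}+\theta h^{-1})$.

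The gradient of $\xi$ at $X(\beta)$ is $u_\beta v_\beta'/\sigma$, and $r_1-r_0$ vanishes on the diagonal. Gaussian integration by parts therefore gives
\[
\frac{d}{ds}\E_sF=\frac1{2\sigma^2}\sum_{\beta\ne\tb}(r_1-r_0)(\beta,\tb)\,\E_s\big[\partial_\beta\partial_{\tb}F\cdot(u_\beta'u_{\tb})(v_\beta'v_{\tb})\big],
\]
where $F$ is evaluated at $y_\beta=\xi(X(\beta))$. Only first derivatives of $\xi$ occur, so the identity is justified by mollifying $\xi$ and passing to the limit in its integrated form. Integration over $s$ proves the lemma.
\end{proof}

\subsection{The main result}

We take $\Bbf$ to be countable, which for separable processes is no restriction. The set $\Bbf$ and all distributions may depend on $N$ and $T$. The constants $A\ge1$ and $K_k$ below may not.

\begin{assum}\label{As:ind}
We have $A^{-1}\le N/T\le A$. The processes $x_{it}(\cdot)$ are independent across $(i,t)$, with $\E x_{it}(\beta)=0$, $\E x_{it}(\beta)x_{it}(\tb)=r(\beta,\tb)$ and $r(\beta,\beta)=1$.
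\end{assum}

\begin{assum}\label{As:brack}
For all $i,t$ and $k\ge1$, $\E\sup_\beta|x_{it}(\beta)|^k\le K_k$. For every $\varepsilon\in(0,1/2]$ there is a partition of $\Bbf$ into at most $\varepsilon^{-A}$ cells $D$ such that, for all $i,t$ and all cells,
\[
\E\sup_{\beta,\tb\in D}|x_{it}(\beta)-x_{it}(\tb)|\le\varepsilon .
\]
\end{assum}

\begin{assum}\label{As:doubling}
For all $\varepsilon>0$ and $\lambda\ge1$, a ball of radius $\lambda\varepsilon$ in $(\Bbf,d)$ contains at most $A\lambda^A$ points with mutual distances at least $\varepsilon$.
\end{assum}

The entries need not be identically distributed. By Dudley's entropy bound, Assumption \ref{As:brack} holds if the entries have sub-Gaussian increments, as in \citet{FM}, in a metric with polynomial covering numbers. It also allows jumps. Assumption \ref{As:doubling} is bounded doubling dimension. It holds on bounded subsets of a Euclidean space if $d(\beta,\tb)\asymp\|\beta-\tb\|^{\alpha}$ for some $\alpha\in(0,1]$, and it passes to subsets such as grids. The distance $d(\beta,\tb)=\min_\pm\|g(\beta)\pm g(\tb)\|_{L^2}$ ignores signs because $\|X\|=\|-X\|$.

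The first step is a reduction to Gaussian entries. Let $\xi_G^*$ be the value of $\xi^*$ when the entries are independent copies of $g$.

\begin{theorem}[Universality]\label{T:univ}
Under Assumptions \ref{As:ind} and \ref{As:brack}, with $h=n^{-1/200}$, for large $n$ and all $x$,
\[
\Prb(\xi_G^*\le x-h)-h\le\Prb(\xi^*\le x)\le\Prb(\xi_G^*\le x+h)+h .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{A:univ}.
\end{proof}

In the following four steps the entries are Gaussian, Assumptions \ref{As:ind} and \ref{As:doubling} hold, and $\cN(\sigma)\to\infty$. Take $\ell,\kappa,M$ from \eqref{E:M} and put $J=\cN(1/\kappa)$. Assumption \ref{As:doubling} gives $\ell=O(\log n)$ and $\cN(\sigma)\le J\le C\ell^{A/3}\cN(\sigma)$, so $\log J\sim\frac23\ell$. For fixed $\delta>0$, let $\Bbf_\delta$ be a maximal subset of $\Bbf$ with mutual distances at least $\delta/\kappa$. Then $|\Bbf_\delta|\asymp J$, and $|\Bbf_\delta|\le A\delta^{-A}J$ if $\delta\le1$.

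We treat two processes $\zeta$ and two families of levels $w$ side by side:
\begin{align*}
\text{scalar case:}&\quad \zeta(\beta)=|g(\beta)|, && w=\kappa+O(1/\kappa);\\
\text{matrix case:}&\quad \zeta(\beta)=\|X(\beta)\|, && w=\mu+\sigma x\ \text{ with }\ J(1-F_1(x))\asymp1 .
\end{align*}
In the matrix case \eqref{E:TWtail} gives $x\sim\ell^{2/3}$. Thus $\kappa\sim\sqrt x/\sigma$, and Lemmas \ref{L:tail} and \ref{L:local} apply. In both cases write $p=\Prb(\zeta(\beta)>w)$. For bounded $a$, replacing $w$ by $w+a/\kappa$ keeps the level in its family and multiplies $p$ by $e^{-a}(1+o(1))$. Moreover, with $d=d(\beta,\tb)$,
\begin{equation}\label{E:pair}
\Prb\big(\zeta(\tb)>w\mid\zeta(\beta)>w\big)\le
\begin{cases}2e^{-c\kappa^2d^2}&\text{in the scalar case},\\ e^{-c\kappa^2d^2}+e^{-c\ell}&\text{in the matrix case}.\end{cases}
\end{equation}
The second line is Lemma \ref{L:local}(b). For the first, two exceedances force $|g(\beta)\pm g(\tb)|>2w$ for one of the signs, and both sums have variance at most $4-d^2$.

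\textbf{Step 1: discretization.} We claim that in both cases, for $\delta\le1$,
\begin{equation}\label{E:disc}
\Prb\Big(\sup_\Bbf\zeta>w+\sqrt\delta/\kappa,\ \max_{\Bbf_\delta}\zeta\le w\Big)\le C\delta\,pJ ,
\end{equation}
with $C$ independent of $\delta$. The scalar case is that of $1\times1$ matrices. We use the rotation argument of Maurey and Pisier. The function $(\|X\|-w)_+$ has gradient of norm at most $\mathbf 1\{\|X\|>w\}$. Along the path $X\cos\theta+Z\sin\theta$, the velocity is standard Gaussian and independent of the position. Integrating over $0\le\theta\le\arccos|r|$ shows that $\psi=(\zeta-w)_+$ satisfies
\[
\|\psi(\beta)-\psi(\tb)\|_{L^k}\le Cp^{1/k}d(\beta,\tb),\qquad k=2A+2 .
\]
A ball of radius $\delta/\kappa$ has a $2^{-j}\delta/\kappa$-net with at most $A2^{jA}$ points. Chaining over these nets bounds the $L^k$ norm of the oscillation of $\psi$ on the ball by $Cp^{1/k}(\delta/\kappa)\sum_j2^{jA/k-j}$, and the series converges. So the oscillation exceeds $\sqrt\delta/\kappa$ with probability at most $Cp\delta^{A+1}$. A union bound over the balls centered in $\Bbf_\delta$ gives \eqref{E:disc}.

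\textbf{Step 2: the two processes have the same clusters.} For $\beta\ne\tb$ in $\Bbf_\delta$, choose $\varsigma=\pm1$ with $\varsigma r(\beta,\tb)\ge0$ and put
\[
Y_\beta(\tb)=\kappa\big(\varsigma g(\tb)-g(\beta)\big)-\tfrac12\kappa^2d(\beta,\tb)^2 .
\]
This variable is normal with variance $\kappa^2d^2\ge\delta^2$, and $\Prb(Y_\beta(\tb)\ge0)\le e^{-\kappa^2d^2/8}$. Define
\[
\omega(\beta)=\Prb\big(Y_\beta(\tb)<0\text{ for all }\tb\in\Bbf_\delta\setminus\{\beta\}\big),\qquad \Omega_\delta=\sum_{\beta\in\Bbf_\delta}\omega(\beta).
\]
Fix $K\ge1$, and call $\tb\in\Bbf_\delta$ a neighbor of $\beta$ if $0<\kappa d(\beta,\tb)\le K$. There are boundedly many neighbors. Summing over dyadic shells, the sum of $e^{-c\kappa^2d^2}$ over the more distant points is at most
\[
e_K=C\sum_{j\ge0}(1+2^jK/\delta)^Ae^{-c4^jK^2},
\]
which tends to zero as $K\to\infty$. Let $D\subset\Bbf_\delta$ contain $\beta$ and its neighbors, and in the matrix case let $|D|\le\ell^C$. We claim that, uniformly in $\beta$ and $D$,
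\begin{equation}\label{E:cluster}
\Prb\Big(\zeta(\beta)=\max_D\zeta\;\Big|\;\zeta(\beta)>w\Big)=\omega(\beta)+O(e_K)+o(1).
\end{equation}
By \eqref{E:pair} and the tail bound for $Y_\beta$, points that are not neighbors can be dropped on both sides.

For a neighbor write $\varsigma X(\tb)=|r|X(\beta)+\epsilon Z(\tb)$, where $\epsilon^2=1-r^2\sim d^2$. The matrices $Z(\tb)$ are jointly independent of $X(\beta)$. Given $X(\beta)$, the vector $(\epsilon\,u_\beta'Z(\tb)v_\beta)_{\tb}$ therefore has the law of $(\varsigma g(\tb)-|r|g(\beta))_{\tb}$. Also $\kappa(1-|r|)\to0$. By Lemma \ref{L:local}(a), conditionally on $\zeta(\beta)>w$, the vector $(\kappa(\zeta(\tb)-\zeta(\beta)))_{\tb}$ is thus a copy of $(Y_\beta(\tb))_{\tb}$ plus $o_p(1)$. This is uniform because the lemma holds along every sequence. In the scalar case the same regression gives the same conclusion, since $|g(\beta)|=\kappa+O_p(1/\kappa)$ under the conditioning. The coordinates of $Y_\beta$ have bounded densities, and \eqref{E:cluster} follows.

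\textbf{Step 3: the scalar process.} Ties on $\Bbf_\delta$ have probability zero. Sum \eqref{E:cluster} over $\beta$ with $D=\Bbf_\delta$, and let $n\to\infty$ and then $K\to\infty$. This gives $\Prb(\max_{\Bbf_\delta}|g|>w)=p(\Omega_\delta+o(J))$. Use this at $w=\kappa$, and use it together with \eqref{E:disc} at $w=\kappa-\sqrt\delta/\kappa$, to get
\[
\Omega_\delta-o(J)\le M\le e^{\sqrt\delta}(\Omega_\delta+C\delta J)+o(J).
\]
The left inequality holds for every fixed $\delta$, and the right one for $\delta\le1$. If $\delta$ is a large constant, summing over shells gives $\omega(\beta)\ge1/2$, so $M\ge cJ$. The choice $\delta=1$ gives $M\le CJ$. Hence
\begin{equation}\label{E:Omega}
M\asymp J,\qquad |M-\Omega_\delta|\le\big(C\sqrt\delta+o(1)\big)M\quad\text{for }\delta\le1,
\end{equation}
with $C$ independent of $\delta$.

\textbf{Step 4: the matrix process.} We divide $\Bbf_\delta$ into well separated blocks by the usual ball-growing procedure. Put $\Delta=2\sigma\ell^8$. Pick a remaining point. Take the smallest $j\ge0$ for which the ball of radius $(j+1)\Delta$ around it contains at most $1+1/\ell$ times as many remaining points as the ball of radius $j\Delta$. The remaining points of the inner ball form a block, and those of the annulus are discarded. Repeat until no point remains.

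Since $|\Bbf_\delta|\le e^\ell$ for large $n$, we always have $j\le C\ell^2$. Thus each block has at most $\ell^C$ points, and distinct blocks are more than $\Delta$ apart. At most $|\Bbf_\delta|/\ell$ points are discarded. As $pJ\asymp1$, the probability of an exceedance at a discarded point is $O(1/\ell)$.

Apply Lemma \ref{L:compare} to the union of the blocks, with $h=1/\ell$ and $r_1=r$. Let $r_0$ equal $r$ within blocks and zero between them. Under $\Prb_s$, correlations between blocks are at most $s\rho_0$ in absolute value, where $\rho_0=1-2\sigma^2\ell^{16}$. Put $\tau_s=(1-s\rho_0)/(2\sigma^2)\ge\ell^{16}$. By Lemma \ref{L:overlap}, the expected largest overlap between different blocks is at most
\[
\tau_s^{-5/4}+\exp\big(2\ell-\tau_s^{1/5}\big)\le2\tau_s^{-5/4}.
\]
The error in Lemma \ref{L:compare} is then at most
\[
C\ell^3\sigma^{-2}\int_0^1\tau_s^{-5/4}ds\le C\ell^3\int_{\ell^{16}}^\infty\tau^{-5/4}d\tau\le C/\ell .
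\]
So the blocks may be treated as independent, at the price of a shift of $x$ by $1/\ell$, which multiplies $p$ by $1+o(1)$.

A point of a block $D$ has all its neighbors in $D$ unless one of them was discarded. This exception concerns $O(J/\ell)$ points. Hence \eqref{E:cluster} gives
\[
\sum_D\Prb\big(\max_D\zeta>w\big)=p\Omega_\delta+o(1),
\]
and each term is at most $p\ell^C\to0$. It follows that $\Prb(\max_{\Bbf_\delta}\zeta\le w)=e^{-p\Omega_\delta}+o(1)$. Apply this at $w$ and at $w-\sqrt\delta/\kappa$, use \eqref{E:disc} and \eqref{E:Omega}, and let $\delta\to0$. With Lemma \ref{L:tail}, we obtain
\begin{equation}\label{E:poisson}
\Prb(\xi_G^*\le x)=\exp\big(-M(1-F_1(x))\big)+o(1)\qquad\text{whenever }M(1-F_1(x))\asymp1 .
\end{equation}

We can now state the main result.

\begin{theorem}\label{T:main}
Let Assumptions \ref{As:ind}--\ref{As:doubling} hold. Suppose that either $\cN(\sigma)\to\infty$, or $(\Bbf,r)$ does not depend on $N$ and $T$. Then, with $\kappa$ and $M$ as in \eqref{E:M},
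\[
\sup_{x\in\R}\Big|\Prb\Big(\sup_{\beta\in\Bbf}\|X(\beta)\|\le\mu+\sigma x\Big)-F_1(x)^M\Big|\to0 .
\]
If $\cN(\sigma)\to\infty$, then $M\asymp\cN(1/\kappa)$, and with $x_*$ defined by $M(1-F_1(x_*))=1$,
\begin{equation}\label{E:gumbel}
\Prb\Big(\kappa\Big(\sup_{\beta\in\Bbf}\|X(\beta)\|-\mu-\sigma x_*\Big)\le a\Big)\to\exp(-e^{-a}),\qquad a\in\R .
\end{equation}
\end{theorem}

\begin{proof}
Let $\cN(\sigma)\to\infty$. The order of $M$ is given by \eqref{E:Omega}. At $x=x_*+a\ell^{-1/3}$ we have $M(1-F_1(x))\to e^{-a}$ by \eqref{E:TWtail}. By \eqref{E:poisson}, both $\Prb(\xi_G^*\le x)$ and $F_1(x)^M$ tend to $\exp(-e^{-a})$. Since $n^{-1/200}=o(\ell^{-1/3})$, Theorem \ref{T:univ} gives the same limit for $\xi^*$. The limit is a continuous distribution function, so the convergence is uniform in $a$.

In the remaining case $(\Bbf,r)$ is fixed and $\cN(\sigma)$ is bounded. After identifying points at distance zero, $\Bbf$ has a finite number $k$ of points. The scalar bound in \eqref{E:pair} gives $M\to k$. Apply Lemma \ref{L:compare} with $h=1/\log n$ and $r_0$ the identity matrix. By Lemma \ref{L:overlap} the error is $O(\sigma^{1/2}\log^2n)=o(1)$. Hence the distribution function of $\xi_G^*$ converges to $F_1^k$, and so does that of $\xi^*$ by Theorem \ref{T:univ}.
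\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] When $\cN(\sigma)\to\infty$, the theorem gives $\xi^*/(\frac32\log\cN(\sigma))^{2/3}\to1$ in probability. For a fixed space of box dimension $m>0$, the supremum is therefore $\mu+\sigma(\frac m4\log n)^{2/3}(1+o_p(1))$. Its fluctuations are of order $\sigma(\log n)^{-1/3}$, smaller than those of a single norm.

\item[(ii)] Assumption \ref{As:doubling} cannot be dropped. Let $\Bbf=\{1,\dots,n\}$ and $X(\beta)=\sqrt{1-\sigma^2}\,Z_0+\sigma Z_\beta$, with independent standard Gaussian matrices $Z_0,\dots,Z_n$. Assumption \ref{As:brack} holds: use one cell if $\varepsilon\ge C\sigma\sqrt{\log n}$, and singletons otherwise. Also $\cN(\sigma)=n$. Gaussian concentration given $Z_0$ shows that $\xi^*=O_p(\sqrt{\log n})$. On the other hand, the maximum of $n$ standard normal variables exceeds $\sqrt{\log n}$ with probability tending to one, so $\log M\ge c\kappa\sigma\sqrt{\log n}\ge c(\log n)^{5/6}$. Thus $F_1^M$ concentrates above $c(\log n)^{5/9}$, and \eqref{E:main} fails.

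\item[(iii)] The bound of \citet{FM} allows serial dependence and infinite-dimensional parameters. Theorem \ref{T:main} covers neither, and it gives no rate of convergence.
\end{itemize}

\section{Applications}\label{S:app}

\subsection{Explicit Gumbel limits}

Let Assumptions \ref{As:ind}--\ref{As:doubling} hold with $(\Bbf,r)$ fixed. Suppose that for some $H,m>0$,
\begin{equation}\label{E:Hm}
\Prb\big(\sup\nolimits_\beta|g(\beta)|>t\big)\sim Ht^m\,\Prb(|g(\beta_0)|>t)\qquad\text{as }t\to\infty .
\end{equation}
Then $M\sim H\kappa^m\to\infty$, which excludes the case of finitely many points. Put $\Lambda=\frac32m\log(1/\sigma)$. From $\log M\sim\frac23\ell$ we get $\ell\sim\Lambda$, and hence $M\sim H\sigma^{-m}\Lambda^{m/3}$. Solving for $x_*$ with \eqref{E:TWtail} turns \eqref{E:gumbel} into
\begin{equation}\label{E:explicit}
\Prb\Big(\Lambda^{1/3}\xi^*-\Lambda-\Big(\frac m3-\frac12\Big)\log\Lambda-\log\frac{H}{4\sqrt\pi}\le a\Big)\to\exp(-e^{-a}).
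\end{equation}

For instance, let $g$ be stationary on a compact interval of length $b$, with $|r|<1$ at distinct points and $1-r(\beta,\tb)\sim c_0|\beta-\tb|^\alpha$ near the diagonal, where $0<\alpha\le2$. Assumption \ref{As:doubling} holds. The theorem of \citet{Pickands} gives \eqref{E:Hm} with
\[
m=2/\alpha,\qquad H=b\,c_0^{1/\alpha}H_\alpha ,
\]
where $H_\alpha$ is Pickands' constant, $H_1=1$ and $H_2=\pi^{-1/2}$. His theorem is one-sided, but since $\inf r>-1$, Borell's inequality shows that simultaneous exceedances by $g$ and $-g$ are negligible.

The error process in the simulations of \citet{FM}, standardized and taken on all of $[0,1]$, has $r=\cos(\beta-\tb)$. It gives $m=1$ and $H=(2\pi)^{-1/2}$.

A discontinuous example is the matrix of standardized quantile moment functions
\[
x_{it}(\beta)=\frac{\mathbf 1\{e_{it}\le\beta\}-\beta}{\sqrt{\beta(1-\beta)}},\qquad \beta\in[\beta_1,\beta_2]\subset(0,1),
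\]
with independent uniform $e_{it}$ and $\beta_1<\beta_2$. Assumption \ref{As:brack} holds with intervals as cells. In the variable $s=\log(\beta/(1-\beta))$ the correlation is $e^{-|s-\tilde s|/2}$. Therefore \eqref{E:explicit} holds with
\[
m=2,\qquad H=\frac12\log\frac{\beta_2(1-\beta_1)}{\beta_1(1-\beta_2)} .
\]

\subsection{Test for the number of factors with functional data}

Consider the functional factor model of \citet{FM} in the form
\[
Y(\beta)=\lambda(\beta)f(\beta)'+\varpi(\beta)X(\beta),\qquad\beta\in\Bbf .
\]
Here $\Bbf$ is a grid with at most $n^A$ points, and $\lambda(\beta)f(\beta)'$ has rank $R(\beta)\le A$. The scales $\varpi(\beta)>0$ and the correlation $r$ are unknown. For a fixed $R_0$ we test $H_0:\max_\beta R(\beta)\le R_0$.

Let $\hat U(\beta)$ be $Y(\beta)$ minus its best approximation of rank $R_0$. With $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ the Frobenius norm and inner product, put
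\[
\hat X(\beta)=\frac{\sqrt{NT}\,\hat U(\beta)}{\|\hat U(\beta)\|_F},\qquad
\hat r(\beta,\tb)=\frac{\langle\hat X(\beta),\hat X(\tb)\rangle}{NT},\qquad
\hat\xi=\max_\beta\xi(\hat X(\beta)).
\]
Let $\hat F$ be the distribution function of $\xi_G^*$ for the correlation $\hat r$, which can be simulated. The test rejects when $\hat F(\hat\xi)>1-\alpha$. We write $s_k(\cdot)$ for the $k$th largest singular value.

\begin{prop}\label{P:test}
In this model, let $X(\cdot)$ satisfy the conditions of Theorem \ref{T:main}, and let $\alpha\in(0,1)$. Under $H_0$ the rejection probability is at most $\alpha+o(1)$, and it tends to $\alpha$ if $R_0=0$. If $\max_\beta s_{R_0+1}(\lambda(\beta)f(\beta)')/\varpi(\beta)\ge(2+\gamma)\mu$ for a fixed $\gamma>0$, the rejection probability tends to one.
\end{prop}

No condition on factor strength is needed under $H_0$. The test detects an additional singular value of order $\sqrt n$, whereas the estimator of \citet{FM} is analyzed for singular values of order $n$.

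\begin{proof}
We may take $\varpi=1$. By Theorem \ref{T:main}, $\max_\beta\|X(\beta)\|=\mu(1+o_p(1))$. Rosenthal's inequality and a union bound give $\langle X(\beta),X(\tb)\rangle=NT\,r(\beta,\tb)+O_p(n^{1.1})$ uniformly.

Under $H_0$, Weyl's inequality gives $\|\hat U(\beta)\|\le\|X(\beta)\|$, with equality if $R_0=0$. The matrix $\hat U(\beta)-X(\beta)$ has rank at most $2R_0$ and norm at most $2\|X(\beta)\|$. Replacing $X$ by $\hat U$ thus changes each inner product by $O_p(n)$, uniformly. Hence
\[
\max|\hat r-r|=O_p(n^{-0.9}),\qquad \hat\xi\le\xi^*+O_p(n^{-1/5}),
\]
with equality in the second relation if $R_0=0$.

Apply Lemma \ref{L:compare} to $r$ and $\hat r$, with $h=1/\log n$ and the bound $\Theta\le1$. The error is $O_p(n^{1/3-0.9}\log^3n)=o_p(1)$. By the proof of Theorem \ref{T:main}, shifts of order $1/\log n$ change $F_1^M$ by $o(1)$ uniformly. So $\sup|\hat F-F_1^M|=o_p(1)$ and $\hat F(\hat\xi)\le F_1(\xi^*)^M+o_p(1)$, again with equality if $R_0=0$. The variable $F_1(\xi^*)^M$ is asymptotically uniform, which proves the claims on size.

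Under the alternative, with probability tending to one, $s=s_{R_0+1}(Y(\beta))\ge(1+\gamma/2)\mu$ for some $\beta$. Since $\|\hat U(\beta)\|_F^2\le As^2+\|X(\beta)\|_F^2$, this gives $\hat\xi\ge cn^{2/3}$. By \eqref{E:LR} and a union bound, $\hat F(\log n)\to1$ whatever $\hat r$ is.
\end{proof}

\section{Conclusion}\label{S:concl}

For independent standardized entries with a common correlation, under moment, bracketing and doubling conditions, we have found the asymptotic distribution of the uniform operator norm. It is a power of the Tracy--Widom law, and the exponent is a tail ratio of a scalar Gaussian process. This gives critical values for uniform inference on the number of factors. We leave the corresponding problem under serial dependence open.

\appendix

\section{Proofs of Lemmas \ref{L:tail}--\ref{L:overlap}}\label{A:gauss}

After transposing if necessary, $\nu=T-N\ge0$. The singular values $s_1\ge\dots\ge s_N$ of $X$ have joint density proportional to
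\begin{equation}\label{E:density}
\varrho(s)=\prod_ks_k^\nu e^{-s_k^2/2}\prod_{j<k}|s_j^2-s_k^2| .
\end{equation}
The symmetric dilation $\cX=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$ has eigenvalues $\pm s_k$ and $\nu$ zeros. Put $\mu_-=\sqrt T-\sqrt N$ and
\[
S(z)=\tr(z-\cX)^{-1},\qquad V(z)=z-S(z),\qquad q(z)=z^2-2n+\frac{\nu^2}{z^2}=\frac{(z^2-\mu^2)(z^2-\mu_-^2)}{z^2}.
\]
We have $q(\mu)=0$, $q'(\mu)=\sigma^{-3}$ and $0<q''\le8$ on $[\mu,\infty)$. Hence
\begin{equation}\label{E:q}
y\le\sigma^2q(\mu+\sigma y)\le y+4\sigma^4y^2,\qquad y\ge0 .
\end{equation}

\subsection{Proof of Lemma \ref{L:tail}}

Following \citet{KT}, consider the alternating sum $\tilde p(x)=\sum_k(-1)^{k-1}\Prb(s_k>s)$, where $s=\mu+\sigma x$. Let $\tilde X$ be a standard Gaussian $(N-1)\times(T-1)$ matrix with singular values $\tilde s_k$. By \eqref{E:density}, the law of $(s_2,\dots,s_N)$ given $s_1$ is that of $(\tilde s_k)$ reweighted by the decreasing function $\prod_k(s_1^2-\tilde s_k^2)_+$. The ordered eigenvalues of a white Wishart matrix are associated, meaning that increasing functions of them are nonnegatively correlated \citep{DH}. So $\Prb(s_2>s\mid s_1)\le\Prb(\|\tilde X\|>s)\le p(x)$, and therefore
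\begin{equation}\label{E:sandwich}
p-p^2\le\tilde p\le p .
\end{equation}

Again by \eqref{E:density}, $-\tilde p'(x)$ is a positive multiple of $s^\nu e^{-s^2/2}\E\det(s^2I-\tilde X\tilde X')$. By the Cauchy--Binet formula, this expectation is the monic Laguerre polynomial of degree $N-1$ and parameter $\nu$, evaluated at $s^2$. Laguerre's equation \citep[(5.1.2)]{Szego} shows that $\phi(x)=-\sqrt{s/\mu}\,\tilde p'(x)$ solves
\[
\phi''=Q\phi,\qquad Q(x)=\sigma^2\big(q(s)+2-(2s)^{-2}\big).
\]
By \eqref{E:q}, $0\le Q(x)-x\le C\sigma^2x^2$ for $x\ge1$. The function $\phi$ is eventually positive, and it vanishes at infinity together with $\phi'$. Since $Q>0$, it is positive and decreasing on $[1,\infty)$. Integrating the derivative of the Wronskian of $\phi$ and $\Ai$ gives
\[
0\le\frac{\Ai'(x)}{\Ai(x)}-\frac{\phi'(x)}{\phi(x)}=\int_x^\infty(Q(y)-y)\frac{\phi(y)\Ai(y)}{\phi(x)\Ai(x)}\,dy\le C\sigma^2x^2 .
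\]
Thus $\phi/\Ai$ is nonincreasing on $[1,\infty)$ and equals $c_n(1+o(1))$ uniformly on $[1,2\log n]$, for some $c_n>0$. Consequently $\tilde p(x)\sim c_n\int_x^\infty\Ai$ uniformly on $[1,\log n]$. In \eqref{E:sandwich}, let $n\to\infty$ with $x$ fixed and then let $x\to\infty$. Johnstone's theorem and \eqref{E:TWtail} give $c_n\to1/2$. A second use of \eqref{E:sandwich} proves the lemma. \qed

\subsection{Two auxiliary bounds}

The first bound is a local law. We prove it by the loop equation method of \citet{BMP}.

\begin{lem}\label{L:res}
Fix $\gamma\in(0,1)$. Let $L\ge C$, $y\ge L^{2/3}$ and $w=\mu+\sigma y\le2\mu$. Put $\eta=\sigma L^{1/6}\sqrt y$ and $z=w+\ii\eta$. On an event of probability at least $1-\exp(-L^{7/6})$,
\[
\big|\re V(z)-\sqrt{q(w)}\big|\le\frac{L^{1/2}}{\sigma\sqrt y},\qquad |\im S(z)|\le\frac{CL^{1/6}}\sigma .
\]
On the same event, if $\|X\|\le w-\gamma\sigma y$, the first bound also holds with $V(w)$ in place of $\re V(z)$.
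\end{lem}

\begin{proof}
Put $P=V(z)^2-q(z)$, $a_k=(z^2-s_k^2)^{-1}$, $a=\sum_ka_k$ and $h_k=2s_ka_k$. Since $S=2za+\nu/z$, we have $P=4(z^2a^2+\nu a-z^2a+N)$. Write $\partial_k=\partial/\partial s_k$. The identity $(a_k-a_j)/(s_k^2-s_j^2)=a_ja_k$ gives
\[
\sum_kh_k\partial_k\log\varrho=\frac P2-2z^2\sum_ka_k^2,\qquad\text{while}\qquad\sum_k\partial_kh_k=2\sum_k(z^2+s_k^2)a_k^2 .
\]
Integrate by parts on $(0,\infty)^N$. There is no boundary term, because $h_k=0$ at $s_k=0$. For $\Phi=P^{m-1}\bar P^m$ we get
\[
\E\Big[\Big(P+\sum_kh_k^2\Big)\Phi+2\sum_kh_k\partial_k\Phi\Big]=0 .
\]
Now $\im V=\eta+|\im S|\ge\eta\sum_k|z-s_k|^{-2}$. Also $|h_k|\le2/|z-s_k|$ and $|\partial_kP|\le4|V|/|z-s_k|^2$. Hence
\[
\E|P|^{2m}\le4\eta^{-1}\E|V||P|^{2m-1}+32m\eta^{-2}\E|V|^2|P|^{2m-2}.
\]
H\"older's inequality gives $\|P\|_{L^{2m}}\le C\sqrt m\,\|V\|_{L^{2m}}/\eta$. As $|V|^2\le|q|+|P|$,
\[
\|P\|_{L^{2m}}\le C\big(\sqrt{m|q(z)|}/\eta+m/\eta^2\big).
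\]
On the disc of radius $\sigma y/2$ around $w$, which contains $z$, the function $\sqrt q$ is analytic with modulus of order $\sqrt y/\sigma$. Take $m=\lceil L^{7/6}\rceil$. By Markov's inequality, $|P|\le CL^{5/12}/\sigma^2$ with the stated probability. Then
\begin{equation}\label{E:branch}
\min_\pm\big|V\pm\sqrt{q(z)}\big|\le\frac{|P|}{|q(z)|^{1/2}}\le\frac{CL^{5/12}}{\sigma\sqrt y}\le\frac{CL^{1/12}}\sigma .
\end{equation}
Since $q'\asymp\sigma^{-3}$ on $[\mu,2\mu]$, Taylor's formula and Cauchy's estimate on the disc give
\[
\sqrt{q(z)}=\sqrt{q(w)}+\ii b+O\big(L^{1/3}/(\sigma\sqrt y)\big),\qquad b\asymp L^{1/6}/\sigma .
\]
The remainder is $O(1/\sigma)$, and $\im V>0$. So $|V+\sqrt{q(z)}|\ge cL^{1/6}/\sigma$, and the minimum in \eqref{E:branch} is attained with the minus sign. This proves both bounds, the first with $CL^{5/12}$ in place of $L^{1/2}$.

Finally, if $\|X\|\le w-\gamma\sigma y$, a sum over the eigenvalues $\lambda$ of $\cX$ gives
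\[
0\le S(w)-\re S(z)=\sum_\lambda\frac{\eta^2}{(w-\lambda)|z-\lambda|^2}\le\frac{\eta|\im S(z)|}{\gamma\sigma y}\le\frac{CL^{1/3}}{\sigma\sqrt y}.\qedhere
\]
\end{proof}

The second bound is Gordon's comparison argument with a drift. See \citet{CY} for a related use of the Sudakov--Fernique inequality.

\begin{lem}\label{L:SF}
Let $W$ be a deterministic $N\times T$ matrix such that $\mathcal K=\left(\begin{smallmatrix}aI_N&-W\\-W'&bI_T\end{smallmatrix}\right)$ is positive definite. For $\epsilon,t>0$,
\[
\Prb\Big(\|W+\epsilon Z\|>\frac{a+b}2+\frac{\epsilon^2}2\tr\mathcal K^{-1}+\epsilon t\Big)\le e^{-t^2/2}.
\]
\end{lem}

\begin{proof}
For unit vectors $e_1\in\R^N$ and $e_2\in\R^T$ put $e=(e_1',e_2')'$, and let $\mathbf g$ be standard Gaussian in $\R^n$. The increments of $e_1'Ze_2$ have variance at most that of the increments of $\mathbf g'e$. By the Sudakov--Fernique inequality for processes with equal means, $\E\|W+\epsilon Z\|$ is at most the expected supremum of
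\[
e_1'We_2+\epsilon\mathbf g'e=\frac{a+b}2-\frac12e'\mathcal Ke+\epsilon\mathbf g'e\le\frac{a+b}2+\frac{\epsilon^2}2\mathbf g'\mathcal K^{-1}\mathbf g .
\]
Gaussian concentration completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{L:local}}

\textbf{Part (a), lower bound.} Put $Y=\kappa\epsilon\,u'Zv-\kappa^2\epsilon^2/2$. This variable is tight and independent of $X$, and $\E e^Y=1$. Work conditionally on $\xi(X)>x$. By Lemma \ref{L:tail}, $\xi(X)\le x+1/2$ with probability tending to one. If also $\xi(X_\rho)\ge x+1$, then $\kappa(\|X_\rho\|-\|X\|)\ge\kappa\sigma/2\to\infty$. So for the lower bound we may assume $\|X_\rho\|<w:=\mu+\sigma(x+1)$.

Take $z$ and $\eta$ from Lemma \ref{L:res} with $y=x+1$ and $L=x^{3/2}$. Use orthonormal bases of $\R^N$ and $\R^T$ that depend only on $X$ and begin with $u$ and $v$. Let $\cY$ be the dilation of the minor of $X_\rho$ obtained by deleting the first row and column. Let $\mathbf g\in\R^{n-2}$ list the first column and row of $Z$ without the corner entry. Then $\mathbf g$ is standard Gaussian and independent of $(X,\cY)$. The dilation of $X_\rho$, compressed to the span of $(u',v')'/\sqrt2$ and the remaining basis vectors, is
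\[
\begin{pmatrix}\rho\|X\|+\epsilon u'Zv&\epsilon\mathbf g'/\sqrt2\\ \epsilon\mathbf g/\sqrt2&\cY\end{pmatrix}.
\]
For $\|X_\rho\|<\lambda\le w$, subtracting this matrix from $\lambda I$ gives a positive definite matrix, so its Schur complement is positive. Moreover $(\lambda-\cY)^{-1}\succeq\re(z-\cY)^{-1}$. Letting $\lambda\downarrow\|X_\rho\|$,
\begin{equation}\label{E:schur}
\|X_\rho\|\ge\rho\|X\|+\epsilon u'Zv+\tfrac12\epsilon^2\,\mathbf g'\re(z-\cY)^{-1}\mathbf g .
\end{equation}

Apply Lemma \ref{L:res} to $X_\rho$. Its exceptional event has probability at most $\exp(-x^{7/4})=o(p(x))$, so it stays negligible under the conditioning. By interlacing, passing to $\cY$ changes the trace of the resolvent by at most $C/\eta$. With \eqref{E:q}, we obtain
\[
\re\tr(z-\cY)^{-1}=w-\kappa+o_p(\kappa),\qquad
\|(z-\cY)^{-1}\|_F^2=\eta^{-1}|\im\tr(z-\cY)^{-1}|=o_p(\kappa^2).
\]
By Chebyshev's inequality in $\mathbf g$, the quadratic form in \eqref{E:schur} equals $w-\kappa+o_p(\kappa)$. We also have $\rho=1-\epsilon^2/2+O(\epsilon^4)$, $w-\|X\|=O_p(\sigma)$ and $\kappa\epsilon^4\mu=O(x^{-3/2})$. Therefore
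\begin{equation}\label{E:lower}
\kappa(\|X_\rho\|-\|X\|)\ge Y-o_p(1).
\end{equation}

\textbf{Part (a), upper bound.} This follows from \eqref{E:lower} because $X$ and $X_\rho$ have the same law. Put $U=\kappa\sigma(\xi(X)-x)$, $\tilde U=\kappa\sigma(\xi(X_\rho)-x)$ and $p=p(x)$. Passing to a subsequence, let $Y$ converge in law to $Y_0$, which is normal or zero and has $\E e^{Y_0}=1$. By Lemma \ref{L:tail}, for fixed $a\in\R$ and $K>0$,
\[
p^{-1}\Prb(\tilde U>a)\to e^{-a},\qquad p^{-1}\Prb(U>-K,\ U+Y>a)\to\E\min(e^K,e^{Y_0-a}).
\]
The bound \eqref{E:lower} also holds conditionally on $U>-K$, and the second limit is continuous in $a$. That limit is thus unchanged if we add the condition $\tilde U>a$. As $K\to\infty$ it increases to $e^{-a}$, which is all of the first limit. Hence
\[
\Prb(\tilde U>a\ge U+Y)=o(p)\qquad\text{for every fixed }a .
\]
Given $U>0$, the variable $U+Y$ is tight. Applying the last display on a fine finite grid of values of $a$ gives $\tilde U\le U+Y+o_p(1)$, as required.

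\textbf{Part (b).} First take $\epsilon^2=c_0\sigma^2\sqrt x$, with a small constant $c_0$. Put $\gamma=c_0/24$ and $w=\mu+(1+2\gamma)\sigma x$. Apply Lemma \ref{L:tail}, and Lemma \ref{L:res} with $L=x^{3/2}$. Given $\xi(X)>x$, with probability at least $1-\exp(-cx^{3/2})$ we have $\xi(X)\le(1+\gamma)x$ and $V(w)\ge\sqrt x/(2\sigma)$.

On this event use Lemma \ref{L:SF} with $W=\rho X$ and $a=b=\rho w$. Its centering is
\[
\rho w+\frac{\epsilon^2}{2\rho}S(w)=w+\frac{(1-\rho)^2}{2\rho}w-\frac{\epsilon^2}{2\rho}V(w)
\le\mu+\sigma x\Big(1+2\gamma+Cc_0^2-\frac{c_0}4\Big),
\]
with $C$ independent of $c_0$. If $Cc_0\le1/8$, this is at most $\mu+(1-\gamma)\sigma x$. Taking $t=\gamma\sigma x/\epsilon$ shows that the conditional probability in (b) is at most $\exp(-cx^{3/2})$ for this value of $\rho$.

For general $\rho=e^{-t}$, denote the conditional probability by $\varphi(t)$. The Hermite expansion of $\mathbf 1\{\xi(X)>x\}$ gives $\varphi(t)=\sum_{k\ge0}\pi_ke^{-kt}$, with $\pi_k\ge0$ and $\sum_k\pi_k=1$. So $\varphi$ is decreasing and log-convex, and $\varphi(t)\le\varphi(t_0)^{\min(1,t/t_0)}$ for every $t_0>0$. We have just bounded $\varphi(t_0)$ at a point $t_0\asymp\sigma^2\sqrt x$. Since $t\ge1-\rho$, part (b) follows. \qed

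\subsection{Proof of Lemma \ref{L:overlap}}

It is enough to prove the bound for $\rho\ge1/2$ and $\tau=(1-\rho)/\sigma^2$, when $u,v$ are \emph{any} unit vectors such that $(X,u,v)$ is independent of $Z$. Indeed, the statement weakens as $\tau$ decreases. For $\rho<1/2$ we can realize $X_\rho$ as $\frac12X_{2\rho}+\frac{\sqrt3}2\tilde Z$ with a fresh Gaussian matrix $\tilde Z$, and apply the case $\rho=1/2$.

Put $L=\tau^{1/5}$ and
\[
a=\sqrt N+\rho^2\sqrt T,\qquad b=\sqrt T+\rho^2\sqrt N,\qquad w=\sqrt{ab}/\rho .
\]
Then $w^2-\mu^2=\sqrt{NT}(\rho^{-1}-\rho)^2$ and $w^2-\mu_-^2=\sqrt{NT}(\rho^{-1}+\rho)^2$. It follows that $w=\mu+\sigma y\le2\mu$ with $y\asymp\tau^2$, and that
\[
w-\sqrt{q(w)}=\big(n+2\rho^2\sqrt{NT}\big)/w .
\]
By \eqref{E:LR} and Lemma \ref{L:res}, outside an event of probability $C\exp(-L^{7/6})$,
\[
\xi(X)\le L\le y/2,\qquad \xi(X_\rho)\ge-L,\qquad S(w)=w-\sqrt{q(w)}+O\big(L^{1/2}/(\sigma\tau)\big).
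\]

Let $\mathcal K_0$ be the matrix of Lemma \ref{L:SF} for $W=\rho X$. It equals $\rho D(w-\cX)D$, where $D=\diag((a/b)^{1/4}I_N,(b/a)^{1/4}I_T)$. Hence $\mathcal K_0\succeq2\Delta I$ for a deterministic $\Delta\asymp\sigma\tau^2$. The two diagonal blocks of $(w-\cX)^{-1}$ have traces $\frac12(S(w)\mp\nu/w)$, so
\[
\tr\mathcal K_0^{-1}=\frac{(a+b)S(w)+(a-b)\nu/w}{2\rho^2w}=\mu+O\Big(\frac{L^{1/2}}{\sigma\tau}\Big).
\]
The second equality uses $a+b=(1+\rho^2)\mu$, $a-b=-(1-\rho^2)\mu_-$ and $\nu=\mu\mu_-$.

Now take $W=\rho X\pm\Delta uv'$. The corresponding matrices $\mathcal K_\pm\succeq\Delta I$ differ from $\mathcal K_0$ by rank two. The traces of their inverses thus differ from $\tr\mathcal K_0^{-1}$ by $O(1/\Delta)$, and obey the same estimate. Note that $(a+b)/2+\epsilon^2\mu/2=\mu$ and $\epsilon^2\le2\sigma^2\tau$. Apply Lemma \ref{L:SF} given $(X,u,v)$, with $t=L$. Outside a further event of probability $2e^{-L^2/2}$,
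\[
\max_\pm\|X_\rho\pm\Delta uv'\|\le\mu+C\sigma\sqrt\tau L .
\]
Testing against the top singular vectors of $X_\rho$ shows that the left side is at least $\|X_\rho\|+\Delta\Theta\ge\mu-\sigma L+\Delta\Theta$. Thus $\Theta\le CL\tau^{-3/2}=C\tau^{-13/10}$. For large $\tau$ this is at most $\tau^{-5/4}$, and the total exceptional probability is at most $e^{-L}$. \qed

\section{Proof of Theorem \ref{T:univ}}\label{A:univ}

We combine Green function comparison \citep{EYY} with a smooth maximum taken over all parameters and all eigenvalues at once. The number of parameter values then enters only through its logarithm.

The process $g$ also satisfies Assumption \ref{As:brack}, with other constants. Indeed, by H\"older's inequality a cell has $L^2$ diameter at most $C\varepsilon^{1/3}$. The $L^2$ covering numbers are thus polynomial. By Dudley's bound, the expected oscillation of $g$ on a cell is at most $C\varepsilon^{1/4}$, and $\sup|g|$ has bounded moments.

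Put
\[
L=n^{1/100},\qquad\theta=L/\sigma,\qquad z_0=\mu+\ii\sigma L,\qquad G(z)=(z-\cX)^{-1},\qquad\Pi=\diag(N^{-1/2}I_N,T^{-1/2}I_T).
\]
Call an event \emph{overwhelming} if its complement has probability $O(n^{-k})$ for every $k$. Let $X$ have independent standardized entries with uniformly bounded moments of all orders. Uniformly in deterministic unit vectors $\mathbf a,\mathbf b\in\R^n$, the event
\begin{equation}\label{E:KY}
|\xi(X)|\le L,\qquad|\mathbf a'(G(z_0)-\Pi)\mathbf b|\le Ln^{-5/6}
\end{equation}
is overwhelming. These are rigidity and the anisotropic local law at the top edge \citep[Theorem 3.14 with $\Sigma=I$]{KY}; for rigidity see also \citet{BEKYY}. To translate, the resolvent of Knowles and Yin at $z_0^2/T$ differs from $G(z_0)$ by block factors of order $\sqrt n$. At that point their error parameter is $O(n^{-1/3})$, and their deterministic matrix is within $O(L^{1/2}n^{-1/3})$ of its edge value, which corresponds to $\Pi$.

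For fixed $K\ge1$, call $X$ \emph{$K$-regular} if $|\xi(X)|\le KL$ and all entries of $G(z_0)-\Pi$ have modulus at most $KLn^{-5/6}$. Define $\Gamma(X)=\tr e^{\theta\cX}$, so that
\begin{equation}\label{E:soft}
0\le\theta^{-1}\log\Gamma(X)-\|X\|\le\theta^{-1}\log n .
\end{equation}

\textbf{Step 1: derivatives.} Let $\partial_{it}$ denote differentiation in $x_{it}$, and let $E=\partial_{it}\cX$. In $G_{it}$, the index $t$ refers to the second block. For a contour around the spectrum,
\begin{equation}\label{E:contour}
\partial_{it}^k\Gamma=\frac{(k-1)!\,\theta}{2\pi\ii}\oint e^{\theta z}\big[\tr(G(z)E)^k-\tr(\Pi E)^k\big]dz ,
\end{equation}
since the subtracted constant integrates to zero. Take the rectangle with sides on the lines $\re z=\|X\|+1/\theta$, $\re z=-\|X\|-1$ and $\im z=\pm\sigma L$. Let $X$ be $K$-regular.

Where $\re z\le\|X\|-\sigma L$, we have $|e^{\theta z}|\le e^{-L^2}\Gamma$, and this part of the contour is negligible. The remaining part has length $O(\sigma L)$. On it $|e^{\theta z}|\le e\Gamma$, $|z-z_0|\le C\sigma L$, and $|z_0-\lambda|\le CL^2|z-\lambda|$ for every eigenvalue $\lambda$. The spectral decomposition and the Cauchy--Schwarz inequality give
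\begin{equation}\label{E:move}
|\mathbf a'(G(z)-G(z_0))\mathbf b|\le CL^2\,|\im\mathbf a'G(z_0)\mathbf a|^{1/2}\,|\im\mathbf b'G(z_0)\mathbf b|^{1/2}.
\end{equation}
As $\Pi$ is real, the entries of $G(z)-\Pi$ are $O(L^3n^{-5/6})$ there. Then \eqref{E:contour} yields
\begin{equation}\label{E:deriv}
|\partial_{it}^k\Gamma|\le CL^5n^{-k/2-1/3}\,\Gamma,\qquad1\le k\le4 .
\end{equation}

For $k=3$ we need more. On the same part of the contour,
\[
\tr(GE)^3=2G_{it}^3+6G_{it}G_{ii}G_{tt}=6(NT)^{-1/2}G_{it}+O(L^6n^{-13/6}).
\]
Let $m_{it}$ be bounded deterministic numbers. For each $i$, apply \eqref{E:KY} and \eqref{E:move} to the $i$th coordinate vector and the unit vector along $(0,\dots,0,m_{i1},\dots,m_{iT})'$. This gives $|\sum_tm_{it}G_{it}(z)|\le CL^3n^{-1/3}$. For a random $X$ as in \eqref{E:KY}, the event
\begin{equation}\label{E:third}
\Big|\sum_{i,t}m_{it}\partial_{it}^3\Gamma\Big|\le CL^8n^{-1/6}\,\Gamma
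\end{equation}
is therefore overwhelming. For arbitrary $X$, Duhamel's formula and H\"older's inequality for traces give the crude bound $|\partial_{it}^k\Gamma|\le\theta^k\Gamma$.

\textbf{Step 2: stability.} Change one entry of a $K$-regular matrix by at most $2L$. We claim that for large $n$ the result is $2K$-regular, and that $\xi$ changes by at most $2L^{-1}\log n$.

The entries of $G(z_0)$ are $O(n^{-1/2})$, so by the resolvent series they change by $O(L/n)$. Now move the entry continuously. As long as $|\xi|\le2KL$, the bound \eqref{E:deriv} applies, and $\log\Gamma$ has changed by at most $CL^6n^{-5/6}\le1$. By \eqref{E:soft}, $\xi$ has then changed by at most $2L^{-1}\log n$. So $|\xi|$ never reaches $2KL$, and the claim follows.

\textbf{Step 3: a finite parameter set.} Use Assumption \ref{As:brack} with $\varepsilon=n^{-5}$, and take a common refinement of the partitions for the $x_{it}$ and for $g$. Let $\Bbf_0$ contain one point of each cell, so $|\Bbf_0|\le n^C$. On an overwhelming event, $X(\beta)$ is $1$-regular for all $\beta\in\Bbf_0$, and all entries are bounded by $L$ on $\Bbf$.

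A given entry oscillates by more than $n^{-2}$ on a given cell with probability at most $n^{-3}$. By independence, some cell has $k$ such entries with probability at most $|\Bbf_0|n^{-k}$. This is at most $1/n$ for a large constant $k$. Otherwise, each $X(\beta)$ is obtained from the matrix representing its cell by changing fewer than $k$ entries by at most $2L$, and then adding a matrix of Frobenius norm at most $1/n$. By Step 2, with probability $1-O(1/n)$,
\begin{equation}\label{E:finite}
0\le\xi^*-\max_{\Bbf_0}\xi(X(\beta))\le CL^{-1}\log n .
\end{equation}
The same holds for Gaussian entries.

\textbf{Step 4: interpolation.} Let $\chi$ be a smooth decreasing function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
\[
F=\chi(\bar\Gamma),\qquad\bar\Gamma=e^{-\theta(\mu+\sigma x)}\sum_{\beta\in\Bbf_0}\Gamma(X(\beta)).
\]
By \eqref{E:soft}, $F$ lies between the indicators of the events $\max_{\Bbf_0}\xi(X(\beta))\le x\mp CL^{-1}\log n$.

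For $a\in\R^{\Bbf_0}$, let $D_a$ be the derivative in the direction that adds $a(\beta)$ to $x_{it}(\beta)$ for every $\beta$. Then
\[
D_a^k\bar\Gamma=e^{-\theta(\mu+\sigma x)}\sum_\beta a(\beta)^k\,\partial_{it}^k\Gamma(X(\beta)),
\]
and mixed derivatives have the same form. The quantities $\chi^{(j)}(\bar\Gamma)\bar\Gamma^j$ are bounded. If all the $X(\beta)$ are $2$-regular, the chain rule and \eqref{E:deriv} give
\begin{equation}\label{E:chain}
D_a^3F=\chi'(\bar\Gamma)D_a^3\bar\Gamma+O\big(L^{10}n^{-13/6}\|a\|_\infty^3\big),\qquad
|D_bD_a^3F|\le CL^5n^{-7/3}\|b\|_\infty\|a\|_\infty^3 .
\end{equation}

We use the Bernoulli interpolation of \citet{KY}. Let each entry process of $X^s$ independently have the law of $x_{it}(\cdot)$ with probability $s$, and that of $g$ otherwise. Let $F_{it}(a)$ be $F(X^s)$ with the $(i,t)$ entry replaced by $a$. Then
\[
\frac d{ds}\E F(X^s)=\sum_{i,t}\E\big[F_{it}(\tilde x_{it})-F_{it}(\tilde g)\big],
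\]
where $\tilde x_{it}$ and $\tilde g$ are copies independent of $X^s$.

Expand $F_{it}$ at zero to third order. The terms of order at most two cancel, since the means and covariances agree. The cubic term for $\tilde g$ has mean zero. In the cubic term for $\tilde x_{it}$, move the point of evaluation from zero back to the entry of $X^s$, at the cost of a fourth derivative. By \eqref{E:KY} and Step 2, on an overwhelming event all matrices along these segments are $2$-regular. The complement is negligible by the crude bound in Step 1 and the moment assumption. With $m_{it}(\beta)=\E x_{it}(\beta)^3$, \eqref{E:chain} now gives
\[
\frac d{ds}\E F(X^s)=\frac16\,\E\Big[\chi'(\bar\Gamma)e^{-\theta(\mu+\sigma x)}\sum_{\beta\in\Bbf_0}\sum_{i,t}m_{it}(\beta)\,\partial_{it}^3\Gamma(X^s(\beta))\Big]+O(L^{10}n^{-1/6}).
\]
By \eqref{E:third}, the first term is $O(L^8n^{-1/6})$. Hence $|\E F(X^1)-\E F(X^0)|\le Cn^{-1/15}$, uniformly in $x$. Together with \eqref{E:finite} and $L^{-1}\log n=o(n^{-1/200})$, this proves the theorem. \qed

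\end{document}
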